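\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{Random Step Sizes Flatten the Stable Sets of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
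We fix the initial point of gradient descent and draw its step sizes at random. For a smooth objective, the global stable set of a nondegenerate saddle then lies exactly in the affine subspace predicted by the Hessian at the saddle. For a generic coercive objective, the method converges almost surely to a local minimizer from every non-critical initial point.
\end{abstract}

\section{Introduction}

Lee, Simchowitz, Jordan and Recht \citep{lee2016} proved that gradient descent with a short constant step reaches a given strict saddle only from a null set of initial points, the global stable set of that saddle. Their argument says little about where this set lies. In general it is curved, and its position depends on the objective far from the saddle. Yet in the two examples they compute, a quadratic and a quartic due to Nesterov \citep{nesterov}, the stable set is a linear subspace, and it does not depend on the step size. This paper asks whether those two features are connected. Which points are still attracted to a saddle when the randomness is moved from the initial point to the step size?

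To state the answer, let $f:\R^d\to\R$ have an $L$-Lipschitz gradient, fix any $x_0$, and run
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\alpha_k\nabla f(x_k),
\end{equation}
where the $\alpha_k$ are independent and, for instance, uniform on an interval $[a,b]\subset(0,1/L)$. Our main result is the following.
\begin{quote}
Let $f$ be smooth, let $x^*$ be a saddle with invertible Hessian, and let $E_s$ be the span of the eigenvectors of $\nabla^2f(x^*)$ with positive eigenvalues. Unless $x_0$ lies in the affine subspace $x^*+E_s$, the iterates \eqref{eq:gd} converge to $x^*$ with probability zero.
\end{quote}
The statement has no error term and holds at any distance from $x^*$. For analytic $f$ it extends to degenerate strict saddles of finite multiplicity.

Usually not even $x^*+E_s$ is attracted. We give a generic condition on the third derivative under which a strict saddle, possibly degenerate or non-isolated, is avoided from \emph{every} other initial point. For analytic $f$ and a nondegenerate saddle with simple positive eigenvalues, we show that an invariant affine subspace, as in Nesterov's example, is the only possible cause of convergence to the saddle. In all these results the interval $[a,b]$ may be arbitrarily short, and $f$ decreases along every run.

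\subsection{Related work}

The theorem of \cite{lee2016} has been extended to non-isolated saddles \citep{pp2017}, to other first-order methods \citep{lee2019}, to vanishing step sizes \citep{ppw2019}, and to a line search \citep{mb2025}. Mu\c{s}at and Boumal \citep{mb2026} recently treated broad classes of prescribed step sequences, without Lipschitz gradients or isolated saddles. These results need less smoothness than ours. They hold for almost every initial point, and so do not decide the fate of a given one. With a prescribed sequence of steps in $[a,b]$, a nondegenerate saddle always attracts a set of dimension $\dim E_s$.

Guarantees for every initial point are classically obtained from noise that excites the unstable directions \citep{pemantle,ge2015}. Qiu, Ma, Milzarek and Zhang \citep{qiu2026} prove avoidance results beyond this excitation assumption, including one for random reshuffling. The noise in \eqref{eq:gd} is very degenerate: it is parallel to the gradient and vanishes at every critical point.

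The closest work is by Chen, Li and Lu \citep{chen}, who study coordinate descent with random coordinates and uniformly random steps. They prove avoidance from every initial point that is not itself a strict saddle. They assume that the saddles are nondegenerate and that every coordinate direction has a component in the unstable space of the linearized random system. For the full gradient method no such linear mechanism exists, because the matrices $I-\alpha\nabla^2f(x^*)$ all preserve and contract $E_s$. To our knowledge, neither the flatness of the stable set nor avoidance from every initial point was known for \eqref{eq:gd}.

We borrow several tools. Inverting a gradient step by a proximal step is from \cite{lee2016}, and covering a continuum of saddles by countably many balls is from \cite{pp2017}. The cone estimate is classical \citep{hps}. Differentiating the iterates with respect to the random inputs is the accessibility method of control theory \citep{js,mt}. Random steps are used to keep a coordinate away from zero in \cite{chen}. The set on which the gradient is orthogonal to the most negative eigenvectors of the Hessian is known as a height ridge \citep{eberly}; see \cite{begout} for the role of related sets in gradient descent.

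\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:intuition} explains informally why a stable set shared by many step sizes should be flat. Section~\ref{sec:main} proves the main theorem and its consequences, and gives two examples that mark its limits. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The objective $f$ is always at least $C^2$, with $L$-Lipschitz gradient. We write
\[
v(x)=\nabla f(x),\qquad H(x)=\nabla^2f(x),\qquad g_\alpha(x)=x-\alpha v(x)\quad(\alpha\in\R).
\]
The steps $\alpha_k$ are i.i.d., with a density that is bounded by $M$ and supported in $[a,b]\subset(0,1/L)$. The point $x_0$ is deterministic, and all probabilities refer to the steps. Since $\alpha_k\ge a$, the limit of a convergent run is a critical point.

At a critical point $x^*$, let $E_s(x^*)$ and $E_u(x^*)$ be the spans of the eigenvectors of $H(x^*)$ with positive and with negative eigenvalues, and let $E_{cs}(x^*)=E_u(x^*)^\perp$.

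\begin{definition}
A critical point $x^*$
\begin{enumerate}
\item is a strict saddle if $E_u(x^*)\ne\{0\}$;
\item is nondegenerate if $H(x^*)$ is invertible;
\item has finite multiplicity if $f$ is analytic near $x^*$ and $x^*$ is an isolated zero in $\C^d$ of the holomorphic extension of $v$;
\item is Morse--Bott if the critical points near $x^*$ form a smooth submanifold $C$ with $T_pC=\ker H(p)$ for all $p\in C$. We then write $\pi$ for the nearest-point projection onto $C$.
\end{enumerate}
\end{definition}
A nondegenerate point is Morse--Bott, with $\pi\equiv x^*$.

\begin{definition}[Global Stable Set]
The global stable set of $x^*$ for random step sizes is
\[
W^s(x^*)=\{x_0:\ \Pr(\lim_k x_k=x^*)>0\}.
\]
\end{definition}

For $\tau<0$, on the open set where $\tau$ is not an eigenvalue of $H(x)$, let $P_\tau(x)$ be the spectral projector of $H(x)$ for the eigenvalues below $\tau$, and put
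\[
F_\tau(x)=P_\tau(x)v(x).
\]
Both maps are as regular as $H$. We call $\tau<0$ \emph{admissible} for a critical point $x^*$ if it is rational and $H(x^*)$ has no eigenvalue in $[\tau,0)$. In that case $P_\tau(x^*)$ projects onto $E_u(x^*)$, and
\begin{equation}\label{eq:DF}
DF_\tau(x^*)=P_\tau(x^*)H(x^*),\qquad \ker DF_\tau(x^*)=E_{cs}(x^*).
\end{equation}

The \emph{Krylov space} at $x$ is $K(x)=\linspan\{H(x)^nv(x):n\ge0\}$. A spectral projector of $H(x)$ is a polynomial in $H(x)$, so $K(x)$ contains every spectral projection of $v(x)$, and in particular $F_\tau(x)$. We differentiate in these directions with the operators
\[
\cL_nG(x)=DG(x)\,H(x)^nv(x),\qquad n\ge0.
\]
When $f$ and $G$ are $C^\infty$, we write $\cD(G)$ for the countable family of functions obtained by applying finitely many (possibly none) of the $\cL_n$ to the components of $G$.

Finally, $J^N$ is the space of Taylor polynomials of order $N$ at $0$, or $N$-jets, with real or complex coefficients. Composition with a smooth map fixing $0$ acts linearly on $J^N$. So does each $\cL_n$, if $f$ is $C^\infty$ and $v(0)=0$.

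\section{Intuition}\label{sec:intuition}

If $f(x)=\frac12x^THx$ with $H$ invertible, then $x_k=\prod_{j<k}(I-\alpha_jH)x_0$, and every step sequence has the stable set $E_s$. Now add a cubic term, and consider $f(x,y)=\frac12x^2-\frac12y^2+x^2y$ near the origin. For a constant step $\alpha$, matching coefficients gives the stable curve
\[
y=\frac{x^2}{3-\alpha}+O(x^3).
\]
The cubic term both bends the curve and makes it move with $\alpha$. A fixed point of the plane is unlikely to lie on a curve that moves at random.

To see why the two effects go together, suppose that an analytic set $Z$ through a nondegenerate saddle $x^*$ is preserved by $g_\alpha$ for a whole interval of values of $\alpha$. By analytic continuation in $\alpha$, the set $Z$ contains the line $z+\R\,v(z)$ through each of its points $z$. Given $y\in Z$ near $x^*$ and a large $t$, solve the proximal equation $z+t\,v(z)=y$. This inverts $g_{-t}$, so we expect $z\in Z$. The gradient line through $z$ passes through $y$. As $t\to\infty$ we have $v(z)\to0$, and hence $z\to x^*$. So $Z$ contains the line through $x^*$ and $y$, which means that it is a cone. A cone inside a manifold tangent to $E_s$ at its vertex lies in $x^*+E_s$.

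This reasoning leaves three gaps. First, we are given only an event of positive probability, with no invariant set. We will show that on this event the iterates satisfy the equation $F_\tau=0$, which does not involve the steps. Second, a smooth function cannot be continued in $\alpha$. Its jets can, because they are polynomial in $\alpha$. Third, jets show only that the distance from $x_k$ to $x^*+E_s$ decays faster than any exponential. Random steps cannot produce such decay unless the distance is zero from the start.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be $C^\infty$, and let $x^*$ be a strict saddle that either (a) is nondegenerate or (b) has finite multiplicity. For every $x_0$, almost surely on the event $\lim_kx_k=x^*$, we have $x_k\in x^*+E_{cs}(x^*)$ for all $k\ge0$. In particular,
\[
W^s(x^*)\subseteq x^*+E_{cs}(x^*).
\]
\end{theorem}

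\begin{remark}
In case (a) we have $E_{cs}=E_s$, and quadratics give equality. Case (b) asks for analyticity only near $x^*$.
\end{remark}

The proof rests on four propositions. The first produces equations for the tail of a convergent run. Whenever we write $G(x_k)=0$, it is understood that $x_k$ lies in the domain of $G$.

\begin{proposition}\label{prop:ridge}
Let $f$ be $C^2$.
\begin{enumerate}
\item[(i)] Almost surely, if $x_k$ converges and $\tau$ is admissible for its limit, then $F_\tau(x_k)=0$ for all large $k$.
\item[(ii)] Fix a $C^1$ function $G$ on an open set. Almost surely, if $G(x_k)=0$ for all large $k$, then $\cL_nG(x_k)=0$ for all $n$ and all large $k$.
\end{enumerate}
\end{proposition}

For smooth $f$ and $G$, part (ii) can be iterated. Almost surely, if $G$ vanishes at $x_k$ for all large $k$, then so does each member of $\cD(G)$. The next two propositions are deterministic, and describe systems of equations that are closed under the $\cL_n$.

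\begin{proposition}\label{prop:jets}
Let $f$ be $C^\infty$ with $v(0)=0$, and let $V\subseteq J^N$ be a subspace preserved by every $\cL_n$. Let $G\in V$.
\begin{enumerate}
\item[(i)] The $N$-jet of $G\circ g_\alpha$ belongs to $V$ for every $\alpha\in\R$.
\item[(ii)] If $0$ is Morse--Bott, then the $N$-jet of $y\mapsto DG(\pi(y))(y-\pi(y))$ belongs to $V$. In particular, if $0$ is nondegenerate, $V$ contains the linear function $y\mapsto DG(0)y$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:cone}
Let $0$ be a critical point of finite multiplicity. Let $\cI$ be a proper ideal of germs of holomorphic functions at $0\in\C^d$ that is preserved by every $\cL_n$. Then the zero set of $\cI$ agrees near $0$ with a complex cone with vertex $0$.
\end{proposition}

The last proposition limits the speed at which a run can approach a hyperplane.

\begin{proposition}\label{prop:slow}
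Fix an affine function $u:\R^d\to\R$. Almost surely, either $u(x_k)=0$ for all $k\ge0$, or $\liminf_k\frac1k\log|u(x_k)|>-\infty$.
\end{proposition}

We first deduce the theorem, and prove the propositions afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $x^*=0$ and an admissible $\tau$, and put $F=F_\tau$, $P=P_\tau(0)$ and $Q=I-P$. We work on the event $x_k\to0$ and discard null sets. By Proposition~\ref{prop:ridge}(i), $F(x_k)=0$ for large $k$. By \eqref{eq:DF}, our goal is to show that $DF(0)x_k=0$ for all $k$.

\emph{Case (a).} Taylor's formula for $F$ gives $\norm{Px_k}=O(\norm{x_k}^2)$, so $\norm{x_k}\le2\norm{Qx_k}$ for large $k$. If $\lambda\in(0,L]$ is a lower bound for the positive eigenvalues of $H(0)$, then
\[
\norm{Qx_{k+1}}\le(1-a\lambda)\norm{Qx_k}+O(\norm{Qx_k}^2).
\]
Hence $\norm{x_k}=O(\rho^k)$ for some $\rho\in(0,1)$. We claim that for any fixed smooth function $G$ near $0$, almost surely on our event,
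\begin{equation}\label{eq:linearize}
G(x_k)=0\text{ for all large }k\quad\Longrightarrow\quad DG(0)x_k=0\text{ for all }k\ge0.
\end{equation}
Fix $N$, and let $V$ be the span of the $N$-jets of $\cD(G)$. By Proposition~\ref{prop:jets}(ii), some finite linear combination $G_N$ of members of $\cD(G)$ satisfies
\[
G_N(y)=DG(0)y+O(\norm{y}^{N+1}).
\]
By Proposition~\ref{prop:ridge}(ii), $G_N(x_k)=0$ for large $k$. Therefore $|DG(0)x_k|=O(\rho^{(N+1)k})$. Since $N$ is arbitrary, Proposition~\ref{prop:slow} gives \eqref{eq:linearize}. Applying \eqref{eq:linearize} to the components of $F$ finishes this case.

\emph{Case (b).} Let $\cI$ be the ideal of holomorphic germs generated by $\cD(F)$. All generators vanish at $0$, and by the Leibniz rule each $\cL_n$ preserves $\cI$. The ring of germs is Noetherian, so finitely many members of $\cD(F)$ generate $\cI$. By Proposition~\ref{prop:ridge}(ii), their common zero set $Z$ contains $x_k$ for large $k$. By Proposition~\ref{prop:cone}, $Z$ also contains $tx_k$ for $0\le t\le1$ and large $k$. Differentiating $F(tx_k)=0$ at $t=0$ gives $DF(0)x_k=0$ for large $k$. Proposition~\ref{prop:slow} extends this to all $k$.
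\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}

Write $x_k=\Phi_k(\alpha_0,\dots,\alpha_{k-1})$, where $\Phi_k:\R^k\to\R^d$ is $C^1$. Let $R_k$ be the range of $D\Phi_k$ at the steps actually drawn, with $R_0=\{0\}$.

\begin{lemma}\label{lem:rank}
Almost surely, $K(x_k)\subseteq R_k$ for all but at most $d$ values of $k$.
\end{lemma}
\begin{proof}
For $|\alpha|<1/L$ put
\begin{equation}\label{eq:X}
X_\alpha(x)=(I-\alpha H(x))^{-1}v(x)=\sum_{n\ge0}\alpha^nH(x)^nv(x).
\end{equation}
The chain rule gives
\[
R_{k+1}=(I-\alpha_kH(x_k))\big(R_k+\R X_{\alpha_k}(x_k)\big),
\]
so $\dim R_k$ never decreases. Condition on $\alpha_0,\dots,\alpha_{k-1}$, and suppose that $K(x_k)\not\subseteq R_k$. Choose $p$ orthogonal to $R_k$ but not to $K(x_k)$. Then $\langle p,X_\alpha(x_k)\rangle$ is a nonzero rational function of $\alpha$, and almost surely $\alpha_k$ is not one of its zeros. So $\dim R_{k+1}=\dim R_k+1$, which can happen at most $d$ times.
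\end{proof}

We will use the following fact twice. If $\omega$ is a Lebesgue density point of $A\subseteq\R^k$, then every $\xi\in\R^k$ is a limit of vectors $(\omega_i-\omega)/t_i$ with $\omega_i\in A$ and $t_i\downarrow0$. Almost every point of a measurable set is a density point, and the law of $(\alpha_0,\dots,\alpha_{k-1})$ is absolutely continuous.

\begin{lemma}\label{lem:density}
Fix a $C^1$ function $G$ on an open set. Almost surely, for every $k$ with $G(x_k)=0$, the derivative $DG(x_k)$ vanishes on $R_k$.
\end{lemma}
\begin{proof}
The derivative of $G\circ\Phi_k$ vanishes at each point of its zero set that is a density point of that set.
\end{proof}

Together the two lemmas prove part (ii).

For part (i), fix a rational $\tau<0$. Around each critical point $z$ for which $\tau$ is admissible, choose an open ball $U$ in the domain of $P_\tau$ on which
\[
\norm{H(x)-H(z)}\le|\tau|/4,\qquad \norm{P_\tau(x)-P_\tau(z)}\le1/4.
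\]
Countably many of these balls cover all such $z$. By Lemma~\ref{lem:rank}, it is therefore enough to fix $U$ and $k$, and to show that $F_\tau(x_k)=0$ almost surely on the event that $K(x_k)\subseteq R_k$ and $x_j\in U$ for all $j\ge k$. Put $P=P_\tau(z)$, $Q=I-P$, and
\[
\Gamma=\{\delta\in\R^d:\norm{P\delta}\le\norm{Q\delta}\}.
\]

Consider two runs that, from time $k$ on, use the same steps and stay in $U$. Their difference satisfies $\delta_{j+1}=(I-\alpha_j\bar H_j)\delta_j$, where $\bar H_j$ is the average of $H$ over a segment in $U$. If $\delta_j\notin\Gamma$, then $\norm{\delta_j}\le2\norm{P\delta_j}$, and so
\[
\norm{P\delta_{j+1}}\ \ge\ \Big(1+\frac{\alpha_j|\tau|}2\Big)\norm{P\delta_j}\ >\ \norm{Q\delta_j}+\frac{\alpha_j|\tau|}2\norm{P\delta_j}\ \ge\ \norm{Q\delta_{j+1}}.
\]
The difference would then stay outside $\Gamma$ and grow geometrically, which is impossible in $U$. Hence $\delta_k\in\Gamma$.

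Now fix the future steps $(\alpha_j)_{j\ge k}$. Let $A\subseteq[a,b]^k$ be the Borel set of past steps for which $x_j\in U$ for all $j\ge k$. We have shown that $\Phi_k(\omega')-\Phi_k(\omega)\in\Gamma$ for $\omega,\omega'\in A$. As $\Gamma$ is a closed cone, it contains the range of $D\Phi_k(\omega)$ whenever $\omega\in A$ is a density point. By Fubini's theorem, $R_k\subseteq\Gamma$ almost surely on our event.

It follows that $w=F_\tau(x_k)\in K(x_k)$ lies in $\Gamma$. Since $w=P_\tau(x_k)w$, we obtain
\[
\norm w\le2\norm{Qw}=2\norm{(P_\tau(x_k)-P)w}\le\tfrac12\norm w,
\]
and therefore $w=0$. \qed

\subsection{Proof of Proposition~\ref{prop:jets}}

(i) For $|\alpha|<1/L$, with $X_\alpha$ as in \eqref{eq:X},
\[
\frac{\partial}{\partial\alpha}G(g_\alpha(x))=-DG(g_\alpha(x))\,v(x)=-D(G\circ g_\alpha)(x)\,X_\alpha(x).
\]
Differentiation along $X_\alpha$ is an operator on $J^N$ that depends rationally on $\alpha$. Its Taylor series at $\alpha=0$ is $\sum_n\alpha^n\cL_n$, so it preserves $V$ for small $\alpha$. The $N$-jet of $G\circ g_\alpha$ thus solves a linear differential equation that preserves $V$, and it starts at $G\in V$. So it lies in $V$ for small $\alpha$. This jet is a polynomial in $\alpha$, and hence lies in $V$ for all $\alpha$.

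(ii) For large $t$ the matrix $I+tH(0)$ is invertible, so $g_{-t}$ has a local inverse $q_t$ fixing $0$. Composition with $g_{-t}$ maps the finite-dimensional space $V$ injectively into itself, hence onto itself. Composition with $q_t$ therefore preserves $V$. For each $s\in\R$, so does composition with
\begin{equation}\label{eq:dilate}
g_{-st}(q_t(y))=q_t(y)+s\,(y-q_t(y)).
\end{equation}

We claim that the $N$-jet of $q_t$ tends to that of $\pi$ as $t\to\infty$. For $(p,w)$ near $(0,0)$ in the normal bundle of the critical manifold $C$, define
\[
\Psi_\varepsilon(p,w)=p+\varepsilon w+\int_0^1H(p+r\varepsilon w)\,w\,dr .
\]
This map is jointly smooth in $(\varepsilon,p,w)$ and sends $(0,0)$ to $0$. Since $v(p)=0$, it equals $g_{-1/\varepsilon}(p+\varepsilon w)$ when $\varepsilon\ne0$. The symmetric matrix $H(p)$ has kernel $T_pC$, so it is an automorphism of the normal space at $p$. Hence $\Psi_0(p,w)=p+H(p)w$ is a local diffeomorphism, and $\pi(\Psi_0(p,w))=p$. By the implicit function theorem, $\Psi_\varepsilon^{-1}(y)=(p_\varepsilon(y),w_\varepsilon(y))$ is jointly smooth near $(\varepsilon,y)=(0,0)$, with $p_0=\pi$. As germs at $0$ we have $q_{1/\varepsilon}=p_\varepsilon+\varepsilon w_\varepsilon$, which proves the claim.

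Letting $t\to\infty$ in \eqref{eq:dilate}, we see that $V$ contains the $N$-jet of $G(\pi(y)+s(y-\pi(y)))$ for every $s$. Differentiating at $s=0$ gives (ii). \qed

\subsection{Proof of Proposition~\ref{prop:cone}}

We use four standard facts. The last two can be found in \cite{chirka}.
\begin{enumerate}
\item (Krull) In the ring of real or complex convergent power series, with maximal ideal $\mathfrak m$, every ideal $\cI$ equals $\bigcap_N(\cI+\mathfrak m^N)$.
\item (Seidenberg \citep{seidenberg}) In a Noetherian ring containing $\mathbb Q$, a derivation that preserves an ideal preserves each minimal prime over that ideal.
\item An irreducible complex analytic germ has arbitrarily small irreducible representatives. A holomorphic function that vanishes on a nonempty open part of such a representative vanishes on all of it. A proper analytic subgerm has smaller dimension.
\item Let $Z$ be a complex analytic germ of dimension $m$ at $0$, and let $\phi$ be a holomorphic map with $Z\cap\phi^{-1}(0)=\{0\}$. Then $\phi$ is proper on suitable small representatives, and $\phi(Z)$ is an analytic germ of dimension $m$. Its tangent cone, the set of limits of $c_j\phi(z_j)$ with $c_j\in\C$ and $z_j\to0$ in $Z$, is an algebraic cone of dimension $m$.
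\end{enumerate}

The zero set of $\cI$ is the finite union of the zero sets of its minimal primes. So it suffices to treat one such prime $\mathfrak p$, whose zero set $Z$ is irreducible. We may assume that $m=\dim Z\ge1$. By Fact 2, Proposition~\ref{prop:jets}(i) applies to the image of $\mathfrak p$ in each $J^N$. By Fact 1, it follows that $G\circ g_\alpha\in\mathfrak p$ for all $G\in\mathfrak p$ and $\alpha\in\R$.

Let $G_1,\dots,G_r$ generate $\mathfrak p$ and be holomorphic on $\{\norm z<2\rho\}$. Choose a neighborhood $B$ of $0$ in which $Z$ is irreducible, and on which $\norm z<\rho$ and $\norm{v(z)}<\rho$. For $\alpha\in[-1,1]$, the function $G_i\circ g_\alpha$ is holomorphic on $B$ and vanishes on $Z$ near $0$. By Fact 3 it vanishes on $Z\cap B$. Hence, for $z\in Z\cap B$ with $v(z)\ne0$, the holomorphic function
\[
t\mapsto G_i\Big(z+t\,\frac{v(z)}{\norm{v(z)}}\Big),\qquad |t|<\rho,
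\]
vanishes on a real interval, and therefore identically. The radius $\rho$ does not depend on $z$. Letting $z\to0$, we get $G_i(te)=0$ for $|t|<\rho$ and for every limit $e$ of the vectors $v(z)/\norm{v(z)}$.

Thus $Z$ contains the germ of the tangent cone $\Lambda$ of $v(Z)$. Finite multiplicity allows us to apply Fact 4 to $\phi=v$, so $\dim\Lambda=m$. By Fact 3, the germs $Z$ and $\Lambda$ coincide. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}

By restarting at the first $k$ with $u(x_k)\ne0$, we may assume that $u(x_0)\ne0$. Whenever $u(x_k)\ne0$ we can write $u(x_{k+1})=(1-\alpha_kc_k)u(x_k)$, where $c_k$ depends only on $x_k$.

Let $c\in\R$ and $0<\eta\le1/2$. The inequality $|1-\alpha_kc|\le\eta$ requires $|c|\ge1/(2b)$, and then confines $\alpha_k$ to an interval of length at most $4b\eta$. Its probability is thus at most $4bM\eta$. Integrating this tail bound gives a constant $B$, independent of $c$, such that $\mathbb E|1-\alpha_kc|^{-1/2}\le B$. By induction, $u(x_k)\ne0$ almost surely and
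\[
\mathbb E|u(x_k)|^{-1/2}\le B^k|u(x_0)|^{-1/2}.
\]
Markov's inequality and the Borel--Cantelli lemma now show that, almost surely, $|u(x_k)|\ge(2B)^{-2k}$ for all large $k$. \qed

\subsection{Further consequences}

Theorem~\ref{thm:main} gives a test that can be checked during a run.

\begin{corollary}\label{cor:span}
Let $f$ be $C^\infty$, and suppose that every strict saddle is nondegenerate or has finite multiplicity. For every $x_0$, almost surely, if $x_k$ converges to a point $x^*$, then all the gradients $v(x_k)$ are orthogonal to $E_u(x^*)$. In particular, if the gradients span $\R^d$, then $x^*$ is not a strict saddle.
\end{corollary}
\begin{proof}
The strict saddles are isolated, hence countable. Apply Theorem~\ref{thm:main} to each of them, and use $v(x_k)=(x_k-x_{k+1})/\alpha_k$.
\end{proof}

We next show that most saddles attract nothing. Call a strict saddle $x^*$ \emph{curved} if
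\[
\nabla^3f(x^*)[e,e]\notin E_{cs}(x^*)
\]
for every eigenvector $e$ of $H(x^*)$ with nonnegative eigenvalue. Here $\nabla^3f(x^*)[e,e]$ is the vector $(DH(x^*)[e])e$. The cubic example of Section~\ref{sec:intuition} is curved. The following theorem allows degenerate saddles, and uncountably many of them.

\begin{theorem}\label{thm:curved}
Let $f$ be $C^3$. For every non-critical $x_0$, the probability that $x_k$ converges to a curved strict saddle is zero.
\end{theorem}
\begin{proof}
Suppose that $x_k$ converges to a strict saddle $x^*$. Let $\tau$ be admissible, and write $H=H(x^*)$, $P=P_\tau(x^*)$ and $v_k=v(x_k)$. By Proposition~\ref{prop:ridge}, outside a null set, both $F_\tau$ and $\cL_0F_\tau$ vanish at $x_k$ for large $k$. Since $\cL_0F_\tau(x)=(DP_\tau(x)[v(x)])v(x)+H(x)F_\tau(x)$, this means that
\begin{equation}\label{eq:two}
P_\tau(x_k)v_k=0,\qquad (DP_\tau(x_k)[v_k])\,v_k=0.
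\end{equation}

We have $v_{k+1}=(I-\alpha_k\bar H_k)v_k$, where $\bar H_k$ is the average Hessian on the segment $[x_k,x_{k+1}]$. Hence $v_k\ne0$ for all $k$. Let $\Sigma$ be the compact set of limit points of $v_k/\norm{v_k}$, and let $e\in\Sigma$ minimize $\langle e,He\rangle$. Since $\bar H_k\to H$, the set $\Sigma$ also contains the normalization of $(I-\alpha H)e$ for some $\alpha\in[a,b]$. The weight $(1-\alpha\lambda)^2$ is strictly decreasing in $\lambda\in[-L,L]$, so this vector has a strictly smaller Rayleigh quotient than $e$ unless $e$ is an eigenvector. Therefore $He=\lambda e$ for some $\lambda$.

Put $\dot P=DP_\tau(x^*)[e]$ and $\dot H=DH(x^*)[e]$. Normalizing and passing to the limit in \eqref{eq:two} gives $Pe=0$ and $\dot Pe=0$. The first of these shows that $\lambda\ge0$. Now differentiate the identity $P_\tau(x)H(x)=H(x)P_\tau(x)$ at $x^*$ in the direction $e$, and apply the result to $e$:
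\[
\lambda\dot Pe+P\dot He=\dot HPe+H\dot Pe.
\]
It follows that $P\dot He=0$, so $x^*$ is not curved.
\end{proof}

\begin{corollary}\label{cor:generic}
There is a residual set $\mathcal G\subset C^\infty(\R^d)$, for the Whitney topology, with the following property. If $f\in\mathcal G$ has an $L$-Lipschitz gradient and compact sublevel sets, then from every non-critical $x_0$ the iterates \eqref{eq:gd} converge almost surely to a local minimizer.
\end{corollary}
\begin{proof}
Call a $3$-jet bad if its gradient is zero and, in addition, its Hessian is singular, or has a multiple eigenvalue, or has orthonormal eigenvectors $e,e'$ with $\langle\nabla^3f[e,e],e'\rangle=0$. The bad jets form a semialgebraic set of codimension at least $d+1$. By Thom's transversality theorem \citep{gg}, the functions with no bad jet at any point form a residual set $\mathcal G$. Their critical points are nondegenerate and their strict saddles are curved.

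The descent inequality $f(x_{k+1})\le f(x_k)-\frac a2\norm{v(x_k)}^2$ shows that the run is bounded and that $v(x_k)\to0$. Its limit set is then a connected set of isolated critical points, so the run converges. By Theorem~\ref{thm:curved}, the Hessian at the limit is almost surely positive definite.
\end{proof}

Having a Lipschitz gradient and compact sublevel sets is an open condition in the Whitney topology, so the conclusion is generic within that class. For analytic functions we can also identify the exceptions. Call an affine subspace \emph{invariant} if the gradient is parallel to it at each of its points.

\begin{theorem}\label{thm:exact}
Let $f$ be analytic on $\R^d$. Let $x^*$ be a nondegenerate strict saddle whose positive eigenvalues are simple, with unit eigenvectors $e_1,\dots,e_m$. Let $Y$ be the union of those subspaces
\[
A_S=x^*+\linspan\{e_i:i\in S\},\qquad S\subseteq\{1,\dots,m\},
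\]
that are invariant. Then $W^s(x^*)\subseteq Y$, and the two sets coincide near $x^*$.
\end{theorem}
\begin{proof}
Take $x^*=0$. If $A_S$ is invariant, the maps $g_\alpha$ with $\alpha\in[a,b]$ uniformly contract a small ball of $A_S$ around $0$. So that ball lies in $W^s(0)$.

For the inclusion, extend each $e_i$ to an analytic field $e_i(x)$ of unit eigenvectors of $H(x)$, with simple eigenvalues, on a ball $U$ around $0$. Put $y_i(x)=\langle e_i(x),v(x)\rangle$. The linear part of $y_i$ at $0$ is a positive multiple of $\langle e_i,\cdot\rangle$. We work on the event $x_k\to0$ and discard null sets. Let $S$ be the set of $i$ such that $\langle e_i,x_k\rangle\ne0$ for some $k$. By Theorem~\ref{thm:main} the whole run lies in $A_S$. It remains to show that $A_S$ is invariant.

Let $i\in S$. By \eqref{eq:linearize}, $y_i(x_k)\ne0$ for infinitely many $k$. If $x_k\in U$ and $y_i(x_k)\ne0$, then the analytic function $\alpha\mapsto y_i(g_\alpha(x_k))$ has only countably many zeros on the interval where $g_\alpha(x_k)\in U$. Almost surely $\alpha_k$ is not one of them. Hence $y_i(x_k)\ne0$ for all large $k$. The vector $y_i(x_k)e_i(x_k)$ is a spectral projection of $v(x_k)$, so Lemma~\ref{lem:rank} gives $e_i(x_k)\in R_k$ for large $k$. Thus $\dim R_k\ge|S|$.

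Let $\Pi$ be the orthogonal projector onto $A_S^\perp$. Lemma~\ref{lem:density}, applied to $\Pi$, gives $R_k\subseteq A_S$. So $R_k=A_S$ for large $k$. The map $\Pi v$ vanishes at $x_k$, because $x_k$ and $x_{k+1}$ lie in $A_S$. Applying Lemma~\ref{lem:density} successively to its countably many partial derivatives along the $e_i$, $i\in S$, we find that they all vanish at $x_k$. By analyticity, $\Pi v=0$ on $A_S$.
\end{proof}

Along a manifold of saddles, flatness holds fiber by fiber.

\begin{theorem}\label{thm:mb}
Let $f$ be $C^\infty$. For every $x_0$, almost surely, if $x_k$ converges to a Morse--Bott strict saddle near which $f$ is analytic, then
\[
x_k\in\pi(x_k)+E_s(\pi(x_k))\qquad\text{for all large }k.
\]
\end{theorem}
\begin{proof}
Discard the null sets of Proposition~\ref{prop:ridge} for all the families $\cD(F_\tau)$ with $\tau$ rational. Suppose that a remaining run has a limit $x^*$ as in the statement, and take an admissible $\tau$. Let $\cI$ be the ideal of real analytic germs at $x^*$ generated by $\cD(F_\tau)$. Each member of $\cI$ vanishes at $x_k$ for large $k$.

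Near $x^*$, the critical manifold $C$ is the regular zero set of the projection of $v$ onto the range of $H(x^*)$. So $C$ and $\pi$ are analytic. By Proposition~\ref{prop:jets}(ii) and Krull's theorem, $\cI$ contains the components of
\[
DF_\tau(\pi(y))(y-\pi(y))=P_\tau(\pi(y))\,H(\pi(y))\,(y-\pi(y)).
\]
The kernel of $H(p)$ has constant dimension along $C$, so $P_\tau(p)$ projects onto $E_u(p)$ for $p\in C$ near $x^*$. Hence $x_k-\pi(x_k)$ is orthogonal to $E_u(\pi(x_k))$ for large $k$. It is orthogonal to $\ker H(\pi(x_k))$ by the definition of $\pi$.
\end{proof}

\subsection{Limits of Theorem~\ref{thm:main}}

\begin{example}[One random constant step is not enough]
Let $[a,b]=[0.4,0.5]$ and define $\varphi$ by $\varphi(1-\alpha)=(1+\alpha)^2/\alpha$. Choose a smooth $\psi$, compactly supported in the strip $0.4<x<0.9$, that equals $y\varphi(x)$ near $[0.5,0.6]\times\{0\}$. For small $\varepsilon>0$ put
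\[
f(x,y)=\tfrac12x^2-\tfrac12y^2+\varepsilon\psi(x,y).
\]
Start from $(1,\varepsilon)\notin E_s(0)$, and use any constant step $\alpha\in[a,b]$. The first iterate is $(1-\alpha,(1+\alpha)\varepsilon)$, and the second is $((1-\alpha)^2+O(\varepsilon^2),0)$. The latter lies on the axis, to the left of the strip, so the run converges to the saddle at $0$. Theorem~\ref{thm:main} therefore fails if the step is drawn once and then kept.
\end{example}

\begin{example}[A run can move between the fibers of Theorem~\ref{thm:mb}]
Identify $\R^8$ with the complex $2\times2$ matrices, with inner product $\operatorname{Re}\tr(X^*Y)$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Define a linear map $T$ on Hermitian matrices by $TI=I$ and $T\sigma_m=m\sigma_m$. Near the unitary group let
\[
f(W)=\tfrac18\langle S,TS\rangle-\tfrac12(\Imag\det W)^2,\qquad S=WW^*-I,
\]
and cut $f$ off smoothly elsewhere. Each $U\in SU(2)$ is a Morse--Bott strict saddle with $E_u(U)=\R\,iU$, and its positive eigenvalues are those of $T$.

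If $\det W_k$ is real, then $W_{k+1}=(I-\frac12\alpha_kTS_k)W_k$. The first factor is Hermitian, so the determinant stays real for every choice of steps. Moreover $S_{k+1}=(\mathrm{id}-\alpha_kT)S_k+O(\norm{S_k}^2)$. Take $W_0=(I+\varepsilon(\sigma_1+\sigma_2+\sigma_3))^{1/2}$ with $\varepsilon>0$ small. Then every run converges geometrically, uniformly in the steps, to some $U\in SU(2)$. The ordered product $B=UW_0^{-1}=\prod_k(I-\frac12\alpha_kTS_k)$ has positive determinant, and
\[
\langle iU,W_0-U\rangle=\Imag\tr B^{-1}=\frac{\Imag\tr B}{\det B}.
\]
For a constant step $\alpha$ in the support of the step distribution, put $r_m=1-m\alpha\in(0,1)$. Then $S_k=\varepsilon\sum_mr_m^k\sigma_m+O(\varepsilon^2\rho^k)$ for some $\rho<1$. A product of at most two Hermitian matrices has real trace, while $\tr(\sigma_l\sigma_m\sigma_n)$ is $2i$ times the Levi-Civita symbol. Expanding the product gives
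\[
\Imag\tr B=c\,\varepsilon^3\sum_{j>k>l\ge0}\det\big[r_m^j,\ r_m^k,\ r_m^l\big]_{m=1,2,3}+O(\varepsilon^4),\qquad c\ne0.
\]
These generalized Vandermonde determinants are nonzero and share one sign. So $\Imag\tr B\ne0$ for small $\varepsilon$. By uniform convergence, this persists on a neighborhood of the constant sequence in the product topology, and that neighborhood has positive probability. On it, $W_0\notin U+E_{cs}(U)$. Corollary~\ref{cor:span} therefore does not extend to manifolds of saddles.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Once the steps are random, the quadratic model of a nondegenerate saddle gives an exact and global bound on its stable set. For generic objectives the stable set is the saddle alone, and one random scalar per iteration removes the need for a random initial point.

Two questions about regularity remain open. Theorem~\ref{thm:curved} needs three derivatives, whereas our proof of Theorem~\ref{thm:main}(a) uses jets of high order. We do not know whether flatness holds for $C^2$ functions. Nor do we know whether finite multiplicity can be dropped from Theorem~\ref{thm:main}(b) for a single fixed saddle.

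The counterexample for a single random step uses a bump function. It would be interesting to know whether, for polynomial objectives, a point outside $x^*+E_{cs}(x^*)$ can converge to $x^*$ for a whole interval of constant step sizes.

Finally, our results are asymptotic. Gradient descent can need exponential time to pass a chain of saddles \citep{du2017}, and we give no bound on escape times. A quantitative form of Theorem~\ref{thm:curved}, in terms of the unstable component of $\nabla^3f(x^*)[e,e]$ and the width of $[a,b]$, would be a natural next step.

\end{document}
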